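# Lower Bounds for Riemannian Coordinate Descent in Every Tame Parameterization of the SPD Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent (CD) on $n\times n$ symmetric positive definite (SPD) matrices can change one stored number per update, at a rate that depends on the condition number $\kappa$ of the solution. It can also change $O(n)$ numbers per update, at a rate independent of $\kappa$. We ask whether a better parameterization gives both benefits, and show that none does when the stored numbers are tame (o-minimally definable) functions of the current matrix. This class includes all algebraic parameterizations and the matrix logarithm. First, a descent method that changes at most $s\le(n+1)/4$ numbers per update needs $\Omega(\kappa^{1/(10s)})$ updates in the worst case to halve the error of a Gaussian likelihood problem. This holds for every selection and stepsize rule, with a constant depending on $n$ and the parameterization. Second, Riemannian CD with a non-adaptive schedule and steps that do not overshoot must write $\Omega(n^3/\log^2 n)$ numbers in the worst case to halve the error, however it mixes cheap and expensive updates. Cholesky updates match the first threshold within a factor of four and the second bound within a factor $O(\log^2 n)$.

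## 1 Introduction

We study coordinate methods for the problem

$$\min_{X\in\mathbb S_{++}^n} f(X), \tag{1}$$

where $\mathbb S_{++}^n$ is the manifold of SPD matrices. Problem (1) arises in covariance estimation, kernel learning and mixture modelling. The solutions are often ill conditioned, and a main attraction of Riemannian methods is that their rates need not depend on the condition number $\kappa$ of the solution.

Han, Jawanpuria and Mishra (2024) give a general recipe for CD on matrix manifolds: choose a representation, a spanning family of tangent vectors and a retraction so that each update touches few entries. For (1), they write $X=YY^\top$ and update one entry of $Y$. Their Table 1 compares this $O(1)$ update with the $O(n)$ update of Darmwal and Rajawat (2023), which acts on a Cholesky factor. The Cholesky directions are orthonormal in the affine-invariant metric at every point, whereas the entries of $Y$ give no such guarantee.

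The recipe leaves a great deal of freedom. One could store minors, eigenvalues and angles, a matrix logarithm, or a redundant mixture of these. For $n=2$, the $LDL^\top$ coordinates already give single-entry updates with a rate independent of $\kappa$. It is therefore natural to ask whether some representation does the same for larger $n$.

We answer this question for all representations whose entries are tame functions of $X$. Our contributions are the following.

- We show that descent with at most $s\le(n+1)/4$ changed entries per update needs $\Omega(\kappa^{1/(10s)})$ updates, for fixed $n$ and a fixed representation. For $s=1$ and $n\ge3$, the bound is $\Omega(\kappa^{1/4})$. Since $n-1$ entries suffice to remove the dependence on $\kappa$, the threshold is $\Theta(n)$.

- We show that occasional expensive updates save at most a factor $O(\log^2n)$. With a non-adaptive schedule and steps that do not overshoot, the RCD algorithm of Han et al. writes $\Omega(n^3/\log^2n)$ entries on some instance, for every basis and retraction. The constant is absolute, and a Cholesky sweep writes $O(n^3)$ entries.

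- The factor $Y$ is not a function of $X$, so we treat it separately. Descent that never rewrites a full column of $Y$ needs $\sqrt\kappa/(15n)$ updates on an explicit instance.

## 2 Preliminaries

**SPD geometry.** The manifold has dimension $N=n(n+1)/2$. Its affine-invariant metric is $\langle V,V'\rangle_X=\operatorname{tr}(X^{-1}VX^{-1}V')$. If $e^{\lambda_1},\dots,e^{\lambda_n}$ are the eigenvalues of $X_*^{-1}X$, then $\operatorname{dist}(X,X_*)=\|\lambda\|$. We call this relative quantity the *error* of $X$.

Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal, and let $\mathfrak g$ be the Lie algebra of all lower triangular matrices. We identify $X=LL^\top$ with $L\in\mathcal G$. Left multiplication is then an isometry. A matrix $Z\in\mathfrak g$ *represents* the tangent vector $V=L(Z+Z^\top)L^\top$, and

$$\|Z\|\le\|V\|_X=\|Z+Z^\top\|\le2\|Z\|. \tag{2}$$

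We write $\partial_Z\phi(L)=\frac{d}{d\tau}\phi(L\operatorname{expm}(\tau Z))|_{\tau=0}$.

**Tame functions.** Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. Semialgebraic maps are always tame. The structure $\mathbb R_{\rm an,exp}$ also contains $\exp$, $\log$ and inverse trigonometric functions. Tameness is preserved by composition, differentiation, limits and other first-order definitions. We use three standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

- **(T1)** For each finite $k$, a tame set has a finite partition into cells on which finitely many given tame functions are $C^k$ and have constant sign. Cells that are not open have measure zero.
- **(T2)** A tame function of one variable is $C^1$ and monotone on each interval between finitely many breakpoints. The number of breakpoints is uniformly bounded in a tame family.
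- **(T3)** Tame injections preserve dimension. A nonempty tame set $A\subset\mathbb R^k$ satisfies $\dim(\overline A\setminus A)<\dim A$, and its boundary has dimension less than $k$.

**Related works.** Appendix A reviews earlier results and credits the tools used in the proofs.

**Notations.** Norms and inner products without a subscript are Euclidean (Frobenius). We set $E_{ij}=e_ie_j^\top$, $[Z,Z']=ZZ'-Z'Z$ and $[q]=\{1,\dots,q\}$. The entries of $A$ are $[A]_{ij}$. The operator $Z\otimes Z$ maps $Y$ to $\langle Z,Y\rangle Z$. The condition number of $X_*$ is $\kappa$.

## 3 CD Framework with Arbitrary Parameterizations

All our lower bounds use the Gaussian negative log-likelihood

$$f(X)=\operatorname{tr}(X_*^{-1}X)-\log\det(X_*^{-1}X)-n=\sum_i(e^{\lambda_i}-1-\lambda_i). \tag{3}$$

It is convex in both the Euclidean and the geodesic sense. Its Hessian at the minimizer $X_*$ equals the metric, so it is intrinsically perfectly conditioned there. Algorithms are allowed to know $X_*$.

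**Definition 3.1.** A *parameterization* is an injective tame map $u=(u_1,\dots,u_q):\mathbb S^n_{++}\to\mathbb R^q$. An update $X\to X'$ is *$s$-sparse* if $u(X)$ and $u(X')$ differ in at most $s$ entries.

The number $q$ is arbitrary, and $u$ need not be continuous. We consider two classes of algorithms.

**Local sequences.** A sequence $X_0,X_1,\dots$ is *local* if its error never exceeds twice the initial error. Nothing is assumed about how it is produced.

Every descent sequence for (3) with initial error $\rho\le1$ is local. Indeed, $e^\lambda-1-\lambda$ is at most $0.72\lambda^2$ for $\lambda\le1$, at least $0.28\lambda^2$ for $\lambda\ge-2$, and greater than $1$ for $\lambda\le-2$. Hence $f(X)\le f(X_0)$ gives $0.28\operatorname{dist}(X,X_*)^2\le0.72\rho^2$.

**Non-adaptive RCD.** Take a $C^1$ retraction and finitely many vector fields $B_\ell$, continuous near $X_*$. Suppose that retracting along $B_\ell$ changes only the entries of $u$ in a set $S_\ell\subseteq[q]$. We say that this update *writes* $|S_\ell|$ entries. The RCD iteration of Han et al. (2024, Algorithm 1) is

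$$X_{k+1}=\operatorname{Retr}_{X_k}(-\eta_k\theta_kB_{\ell_k}),\qquad \theta_k=\langle\nabla f(X_k),B_{\ell_k}\rangle,\qquad 0\le k<K.$$

The schedule $(\ell_k,\eta_k)_{k<K}$ may be random and may depend on $X_*$, but it does not depend on the iterates. We require that steps *do not overshoot*:

$$0\le\mu_k:=\eta_k\|B_{\ell_k}(X_*)\|_{X_*}^2\le1. \tag{4}$$

This covers cyclic selection and sampling with or without replacement. The stepsize in Theorems 4.1 and 4.2 of Han et al. satisfies (4) whichever metric is used there, because its reciprocal bounds the second derivative of $f$ along every $B_\ell(X_*)$.

Let $\hat B_\ell$ be the unit vector along $B_\ell(X_*)$, or zero if that vector vanishes. The linearization of RCD at $X_*$ is

$$V_{k+1}=V_k-\mu_k\langle\hat B_{\ell_k},V_k\rangle_{X_*}\hat B_{\ell_k}. \tag{5}$$

A run *halves the error near $X_*$* if $\mathbb E\operatorname{dist}(X_K,X_*)\le\frac12\operatorname{dist}(X_0,X_*)$ for all $X_0$ in some neighbourhood of $X_*$.

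*Table 1. Worst-case cost of halving the error for (3).*

| Stored numbers | Entries per update | Algorithms | Cost |
|---|---|---|---|
| Factor $Y$ | fewer than $n$ | local | at least $\sqrt\kappa/(15n)$ updates |
| Triangular factors | at most $n-1$ | one sweep | $N$ updates, $(n^3+5n)/6$ entries |
| Any parameterization | $s\le(n+1)/4$ | local | $\Omega_{n,u}(\kappa^{1/(10s)})$ updates |
| Any parameterization | unrestricted | non-adaptive RCD with (4) | $\Omega(n^3/\log^2n)$ entries |

### 3.1 CD on a free factor

The first result applies to the $O(1)$ update of Han et al. (2024, Section 3.6). Proofs for this section are in Appendix B.

**Proposition 3.2.** *Let $n\ge2$, $\kappa\ge1$, $v=1_n/\sqrt n$, $X_*=I+(\kappa-1)vv^\top$ and $X_0=I+(e\kappa-1)vv^\top$. Let $X_k=Y_kY_k^\top$ be a local sequence in which every update leaves at least one entry of each column of $Y_k$ unchanged. Then halving the error takes at least $\sqrt\kappa/(15n)$ updates.*

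### 3.2 CD on triangular factors

For comparison, we record a variant of the construction of Darmwal and Rajawat (2023).

**Choice of basis and retraction.** Write $L=U\operatorname{diag}(a)$ with $U$ unit lower triangular. Store $a$ and the entries of $U$ below the diagonal. Use the basis represented by $E_{ij}$ for $i\ge j$, and the retraction $L\mapsto L\operatorname{expm}(Z)$.

**Proposition 3.3.** *For $n\ge2$, each of these updates writes at most $n-1$ entries, and a sweep writes $(n^3+5n)/6$. For every $X_*$, a sweep with $\mu_k=1$ halves the error near $X_*$. With exact line search and a suitable fixed order, one sweep reaches $X_*$ from any starting point.*

## 4 Lower Bounds and Analysis

**On the cost of one update.** Sparse updates are slow in every parameterization.

**Theorem 4.1.** *Let $n=n_1+\dots+n_r$ with $r\ge3$ positive integer parts, and put*

$$m=\sum_{i=1}^r\frac{n_i(n_i+1)}2+\sum_{i=1}^{r-1}n_in_{i+1}.$$

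*Let $s\ge1$ be an integer with $sm<N$. For every parameterization $u$, there are $c>0$, $\rho\in(0,1]$ and pairs $(X_0,X_*)$ at distance $\rho$, with $\kappa$ arbitrarily large, for which the following holds. Every local sequence of $s$-sparse updates from $X_0$ needs at least $c\,\kappa^{1/(2r-2)}$ updates to halve the error.*

The hard targets have $r$ widely separated groups of eigenvalues. Near them, the gradient of every stored entry is almost contained in one subspace of dimension $m$. This forces the existence of a quantity that every sparse update nearly conserves.

**Corollary 4.2.** *The conclusion of Theorem 4.1 holds with the bound $c\,\kappa^{1/4}$ if $s=1$ and $n\ge3$. It holds with the bound $c\,\kappa^{1/(10s)}$ if $1\le s\le(n+1)/4$.*

Let $s^*(n)$ be the least $s$ for which some parameterization allows $s$-sparse descent to halve any error of at most $1$ in a number of updates depending only on $n$. Theorem 4.1 with $r=n$ and Proposition 3.3 give

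$$\frac{n+1}4<\frac{n(n+1)}{2(2n-1)}\le s^*(n)\le n-1\qquad(n\ge3).$$

In particular, $s^*(3)=2$.

**On the total cost.** Theorem 4.1 still permits a basis with a few dense directions and constant average cost. The next result shows that such a basis gives little benefit.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and every parameterization $u$, there is a target $X_*$ such that every non-adaptive RCD run that satisfies (4) and halves the error near $X_*$ has*

$$\mathbb E\sum_{k<K}|S_{\ell_k}|\ge\frac{c\,n^3}{\log^2n}.$$

*The basis, retraction and schedule may all be chosen after $X_*$.*

The proof uses the fact that the bracket of two vector fields changes only entries that one of them changes. Along a suitable sequence of targets, the directions supported on a set $S$ therefore converge to a Lie algebra of triangular matrices of dimension at most $|S|$. On the other hand, sampling any frame of $\mathfrak g$ at rate $O(\log^2n/n)$ generates a Lie algebra of expected dimension $\Omega(n^2)$. Appendix C contains the proofs of both theorems.

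**Complexity analysis.** By Theorem 4.3, a non-adaptive RCD method satisfying (4) that always halves the error in $O(n^2)$ updates writes $\Omega(n/\log^2n)$ entries per update on average on some instance.

For comparison, take a full Riemannian gradient step on (3) with unit stepsize and the retraction $X+V+\frac12VX^{-1}V$. Its linearization at $X_*$ is zero, and it costs $O(n^{2.81})$ operations with Strassen's algorithm. In the worst case, the coordinate methods of Theorem 4.3 are thus asymptotically more expensive than the full gradient method.

**Remark 4.4 (Scope).** Locality cannot be dropped from Theorem 4.1, since overwriting the $N$ Cholesky entries one at a time reaches any target. Theorem 4.1 allows block updates, whereas Theorem 4.3 charges each direction separately. Neither theorem covers a representation that depends on the history of the run, such as a periodically refreshed preconditioner. Both concern exact arithmetic, and we do not bound how large $\kappa$ must be for a given $u$.

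## 5 Conclusion

Among tame parameterizations of the SPD manifold, $\Theta(n)$ entries per update are necessary and sufficient for descent on the Gaussian likelihood at a rate independent of the condition number. For non-adaptive RCD with steps that do not overshoot, the cubic cost of a Cholesky sweep is optimal up to a factor $O(\log^2n)$. We do not know whether this factor can be removed, or whether the exponent in Corollary 4.2 must decay with $s$.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Bolsinov, H. R. Dullin, V. S. Matveev and Y. Nikolayevsky. On separation of variables for symmetric spaces of rank 1. arXiv:2504.04999, 2025.
- H. T. Bond, B. Gauthier and K. Strokorb. Information-geometry-driven graph sequential growth. arXiv:2601.22106, 2026.
- C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
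- Y. Darmwal and K. Rajawat. Low-complexity subspace-descent over symmetric positive definite manifold. arXiv:2305.02041, 2023.
- Y. Darmwal and K. Rajawat. Rank-one Riemannian subspace descent for nonlinear matrix equations. arXiv:2601.14933, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- P. Gauduchon and A. Moroianu. Non-existence of orthogonal coordinates on the complex and quaternionic projective spaces. *J. Geom. Phys.*, 2020.
- D. H. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. *Math. Oper. Res.*, 2023.
- A. Han, P. Jawanpuria and B. Mishra. Riemannian coordinate descent algorithms on matrix manifolds. *ICML*, 2024. arXiv:2406.02225.
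- P. Pansu. Métriques de Carnot–Carathéodory et quasiisométries des espaces symétriques de rang un. *Ann. of Math.*, 1989.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A Related works

**CD on the SPD manifold.** Gutman and Ho-Nguyen (2023) analyze subspace descent on general manifolds. Darmwal and Rajawat (2023) obtain $O(n)$ updates for the affine-invariant metric, and their later work (2026) uses greedy rank-one updates costing $O(n^2)$. Bond et al. (2026) minimize the Gaussian loss by exact updates of $1\times1$ and $2\times2$ principal submatrices. These works construct algorithms in particular representations. We are not aware of an earlier lower bound that ranges over representations.

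**Lower bounds.** Sun and Ye (2021) bound the loss caused by a cyclic order in fixed Euclidean coordinates. Oracle bounds on manifolds, such as those of Criscitiello and Boumal (2023), limit what an algorithm can learn. Our bounds limit how it can move, even with complete information.

**Orthogonal coordinates.** Gauduchon and Moroianu (2020) and Bolsinov et al. (2025) rule out exactly orthogonal coordinates on symmetric spaces of rank one and nonconstant curvature. An obstruction of this kind does not limit a convergence rate, because nearly orthogonal coordinates exist around every point. Our obstruction is asymptotic, and it also applies to redundant coordinates and to updates of many entries.

**Tools.** The appearance of a bracket-generating distribution at infinity is familiar from Pansu (1989). Lemma C.1 collects standard arguments of tame geometry (see Yomdin and Comte, 2004). The maximum-volume choice in Lemma C.2 is a barycentric spanner (Awerbuch and Kleinberg, 2008). Lemma C.3 uses Følner-type averaging, and Lemma C.4 iterates Maurey's sampling method (Pisier, 1981). Inequality (13) is a version of the estimate behind the quantum union bound (Gao, 2015).

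## B Proofs for Section 3

**Proof of Proposition 3.2.** The initial error is $1$. Write $Y=vy^\top+R$ with $y=Y^\top v$ and $R=(I-vv^\top)Y$. Locality gives $X\preceq e^2X_*$, so

$$\|R\|^2=\operatorname{tr}((I-vv^\top)X)\le e^2n.$$

If consecutive factors $Y,Y'$ agree in entry $(i,j)$, then $|y_j-y_j'|=\sqrt n\,|[R-R']_{ij}|$. Using one such entry in each column gives $\|y-y'\|\le2en$.

Initially $\|y\|^2=v^\top X_0v=e\kappa$. An error of at most $1/2$ forces $\|y\|^2\le e^{1/2}\kappa$. The number of updates is therefore at least

$$\frac{(e^{1/2}-e^{1/4})\sqrt\kappa}{2en}\ge\frac{\sqrt\kappa}{15n}.\qquad\square$$

**Proof of Proposition 3.3.** The direction $E_{ii}$ only rescales $a_i$. For $i>j$,

$$L\operatorname{expm}(\theta E_{ij})=U\Big(I+\theta\frac{a_i}{a_j}E_{ij}\Big)\operatorname{diag}(a), \tag{6}$$

which writes $n-i+1$ entries of $U$. Summing over $i\ge j$ gives $n+(n^3-n)/6$. The basis is orthogonal in the metric, so a sweep of (5) with $\mu_k=1$ is the zero map. This proves the claim about halving.

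For the last claim, put $M=L_*^{-1}L$, so that $f=\|M\|^2-2\log\det M-n$. Exact minimization along $E_{ij}$ with $i>j$ makes column $j$ of $M$ orthogonal to column $i$. Along $E_{jj}$, it normalizes column $j$. Process the columns in the order $j=n,\dots,1$, with the diagonal direction last in each column. This is the Gram–Schmidt process, and it ends at $M=I$. $\square$

## C Formal developments and proofs for Section 4

### C.1 Developments for Theorem 4.1

In Sections C.1 and C.2, the constants $c,C>0$ may depend on $n$ and $u$ and may change from line to line. They never depend on $t$.

A *box* is a set $(0,t_0)\times O$, where $O$ is an open axis-parallel cube with compact closure in $\mathcal G\subset\mathbb R^N$. To *shrink* a box is to replace it by a box contained in it. On $O$, the Euclidean and affine-invariant norms are equivalent.

**Lemma C.1.** *Each of the following can be achieved by shrinking a box.*

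*(a) The new box lies in one part of a given finite tame partition.*

*(b) A given bounded tame function $\phi(t,x)$ is $C^2$ and has bounded $x$-derivatives up to order two.*

*(c) For a given tame map $\phi$, any two points $(t,x)$ and $(t,x')$ of the new box with $\phi(t,x)=\phi(t,x')$ have the following property. There is a piecewise $C^1$ path from $x$ to $x'$ in the old cube, of length at most $C$, along which $\phi(t,\cdot)$ is constant.*

*Proof.* (a) Let $\Delta$ be the set of points of the box that lie on the boundary of some part. By (T3), $\dim\Delta\le N$, and $\overline\Delta\cap\{t=0\}$ has dimension less than $N$. Hence $(0,x)\notin\overline\Delta$ for some $x\in O$. A small box at this point avoids $\Delta$. It is connected, so it lies in one part.

(b) By (T1) and (a), we may assume that $\phi$ is $C^2$ and that each $\partial^2\phi/\partial x_i^2$ has constant sign. Then $\phi$ is bounded and is convex or concave in each $x_i$. Its first $x$-derivatives are therefore bounded on the concentric cube of half the size. Apply the same argument to these derivatives.

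(c) Decompose the set $\{(t,\phi(t,x),x)\}$ into cells, with the variables in this order. The projections of the cells partition the box. By (a), shrink into one of these projections. The points $x,x'$ then lie in the same fibre of one cell over $(t,\phi(t,x))$.

By the inductive definition of cells, these bounded fibres are images of an open cube, possibly of dimension zero, under a tame family of homeomorphisms. The images of line segments form a tame family of connecting paths. By (T2), each coordinate of these paths has a bounded number of monotone $C^1$ pieces. The paths stay in a bounded cube, so their lengths are bounded. $\square$

Let $A_t=\operatorname{diag}(I_{n_1},tI_{n_2},\dots,t^{r-1}I_{n_r})$ for $0<t<1$. Let $\mathfrak g_i\subset\mathfrak g$ consist of the matrices supported on the $i$-th block subdiagonal. Then $A_tZA_t^{-1}=t^iZ$ for $Z\in\mathfrak g_i$. The space $W=\mathfrak g_0\oplus\mathfrak g_1$ has dimension $m$. It generates $\mathfrak g$ as a Lie algebra, since $[E_{ik},E_{kj}]=E_{ij}$ for $i>k>j$.

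Where $u$ is differentiable, define $\nu_j(L)\in\mathfrak g$ by $\langle\nu_j(L),Z\rangle=\partial_Zu_j(L)$. The sparse directions form the compact set

$$\Sigma(L)=\{Z\in\mathfrak g:\ \|Z\|\le1,\ \langle\nu_j(L),Z\rangle\ne0\text{ for at most }s\text{ indices }j\}.$$

**Lemma C.2.** *Suppose $sm<N$. There is a box of pairs $(t,G)$ on which $u(GA_t)$ is $C^3$ and the following holds. At each point $L=GA_t$, some index $j$ has $\nu_j(L)\neq0$ and*

$$|\langle\nu_j(L),Z\rangle|\le Ct\,\|\nu_j(L)\|\qquad\text{for all }Z\in\Sigma(L). \tag{7}$$

*Proof.* Put $u_j^t(G)=u_j(GA_t)$. Choose a box on which all these functions are $C^3$ in $(t,G)$, and each differential $du_j^t$ vanishes either everywhere or nowhere. Call $j$ *active* in the second case. Since $u$ is injective, (T3) shows that at least $N$ indices are active.

*Step 1: active gradients lie close to $W$.* Fix an active $j$, and consider the unit one-form $\omega_t=du_j^t/\|du_j^t\|$. By (T2), it has a pointwise limit $\omega$ as $t\to0$. By Lemma C.1(b) and the Arzelà–Ascoli theorem, the convergence is in $C^1$ after shrinking. Thus $\|\omega\|=1$, and the identity $\omega_t\wedge d\omega_t=0$ passes to the limit.

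It follows that vector fields annihilated by $\omega$ are closed under brackets. If $\omega$ annihilated all the fields $G\mapsto GZ$ with $Z\in W$, it would annihilate those with $Z\in\mathfrak g$, contradicting $\|\omega\|=1$. So $\omega$ is nonzero at some point on the field of some matrix unit $Z^\circ\in W$. After shrinking around this point, $|\partial_{Z^\circ}u_j^t|\ge c\|du_j^t\|$ on the whole box.

For $Z\in\mathfrak g_i$ we have $(\partial_Zu_j)(GA_t)=t^i\,\partial_Zu_j^t(G)$. Hence $\|\nu_j\|\ge ct\|du_j^t\|$, while the component of $\nu_j$ in $W^\perp=\bigoplus_{i\ge2}\mathfrak g_i$ has norm at most $Ct^2\|du_j^t\|$. Repeating the argument for each active index, we obtain

$$|\langle\nu_j,Z\rangle|\le Ct\,\|\nu_j\|\,\|Z\|\qquad(j\text{ active},\ Z\in W^\perp). \tag{8}$$

*Step 2: one entry is nearly frozen.* Fix $L=GA_t$, and let $\pi$ be the orthogonal projection onto $W$. Choose $Z_1,\dots,Z_{m'}\in\Sigma(L)$, with $m'\le m$, whose projections form a basis of $\operatorname{span}\pi\Sigma(L)$ of maximum volume. By Cramer's rule, every $Z\in\Sigma(L)$ satisfies $\pi Z=\sum_ic_i\pi Z_i$ with $|c_i|\le1$.

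Since $sm<N$, some active $j$ has $\langle\nu_j,Z_i\rangle=0$ for all $i$. The matrix $Z-\sum_ic_iZ_i$ lies in $W^\perp$ and has norm at most $m+1$. Applying (8) to it gives (7). $\square$

### C.2 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Lemma C.2 concerns infinitesimal moves. We turn it into a bound for finite jumps.

*Step 1: recentering.* Let $G_*$ be the centre of the cube in Lemma C.2, and put

$$L_t(M)=G_*A_tM=(G_*A_tMA_t^{-1})A_t.$$

The map $L_t$ is an isometry. Since $\|A_tMA_t^{-1}-I\|\le\|M-I\|$, Lemma C.2 applies at $L_t(M)$ for all $M$ in a fixed cube around $I$.

By Lemma C.1(a), one index $j$ satisfies the conclusion of Lemma C.2 on a whole box of pairs $(t,M)$. Write $v(M)=u_j(L_t(M))$, suppressing $t$. Then $\partial_Zv(M)=\langle\nu_j(L_t(M)),Z\rangle$.

*Step 2: normalizing the frozen entry.* After shrinking, one fixed coordinate $z$ of $M$ has the largest partial derivative of $v$ in absolute value. Call the other coordinates $y$. The slope $\sigma=-\nabla_yv/\partial_zv$ is bounded and tame. By Lemma C.1(b), we may assume that its derivatives are bounded.

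Place the origin of $(y,z)$ at the centre of the cube. Solve

$$\zeta'(\tau)=\langle\sigma(\tau y,\zeta(\tau)),y\rangle,\qquad\zeta(1)=z,$$

and put $h(y,z)=\zeta(0)$. On a sufficiently small cube, independent of $t$, the solution exists on $[0,1]$ and

$$\partial_zh=\exp\Big(-\int_0^1\langle\partial_z\sigma,y\rangle\,d\tau\Big)\in[1/2,2].$$

The function $v$ is constant along $(\tau y,\zeta(\tau))$, so $v(y,z)=v(0,h(y,z))$. Hence $dh$ is proportional to $dv$, and $dh=\partial_zh\,(dz-\langle\sigma,dy\rangle)$. Together with (7), this gives

$$c\le\|dh\|\le C,\qquad|\partial_Zh(M)|\le Ct\quad\text{for all }Z\in\Sigma(L_t(M)). \tag{9}$$

*Step 3: finite updates.* For each $S\subseteq[q]$ with $|S|\le s$, apply Lemma C.1(c) to the map $(u_i(L_t(M)))_{i\notin S}$. Suppose that $M,M'$ lie in the final cube and that $L_t(M)\to L_t(M')$ changes only entries in $S$.

Then $M$ and $M'$ are joined by a path $\gamma$ of length at most $C$, inside the region where (9) holds, along which all other entries are constant. At each differentiable point, $\gamma^{-1}\dot\gamma$ is a multiple of an element of $\Sigma(L_t(\gamma))$. Integrating (9) gives

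$$|h(M)-h(M')|\le Ct.$$

*Step 4: the instance.* Choose $M_*$ and $\rho\le1$, independent of $t$, so that the closed Riemannian ball of radius $2\rho$ around $M_*$ lies in the final cube. Let $M_0$ maximize $h$ on the concentric closed ball of radius $\rho$. It lies on the boundary, because $dh\ne0$.

From any $M$ within distance $\rho/2$ of $M_*$, follow the unit-speed gradient flow of $h$ for time $\rho/2$. The flow stays in the ball of radius $\rho$, so $h(M)\le h(M_0)-c\rho$.

Let $X_*$ and $X_0$ have Cholesky factors $L_t(M_*)$ and $L_t(M_0)$. A local sequence stays in the image of the final cube. By Step 3, it needs at least $c/t$ updates to halve the error. Finally, $G_*$ and $M_*$ are fixed, so $\kappa=\Theta(t^{-2(r-1)})$. $\square$

**Proof of Corollary 4.2.** For $s=1$, take any three blocks, which gives $m<N$.

Now let $s\le(n+1)/4$. If $n\le5s$, take $r=n$. Then $sm\le(n+1)(2n-1)/4<N$.

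If $n>5s$, take $r=5s$ blocks whose sizes differ by at most one. Then $\sum_in_i^2\le n^2/r+r/4$, and

$$2m\le n+3\sum_in_i^2\le\frac{19}4\cdot\frac{n^2}r<\frac{n^2}s.$$

In both cases $sm<N$ and $2r-2\le10s$. $\square$

### C.3 Developments for Theorem 4.3

For $S\subseteq[q]$, let

$$K_S(L)=\{Z\in\mathfrak g:\partial_Zu_j(L)=0\text{ for all }j\notin S\},$$

and let $P_S(L)$ be the orthogonal projector onto this space.

Call $L$ *regular* if, near $L$, the map $u$ is $C^2$ and every $K_S$ has constant dimension. By (T1), almost every point is regular. At regular points, each $P_S$ is $C^1$. The injectivity of $u$ and the constant rank theorem also give $K_\emptyset=0$, and hence $\dim K_S\le|S|$.

**Lemma C.3.** *There is a sequence of regular points along which every $P_S$ converges to the projector onto a Lie subalgebra $\mathfrak h_S\subseteq\mathfrak g$. These subalgebras satisfy $\dim\mathfrak h_S\le|S|$, and $\mathfrak h_S\subseteq\mathfrak h_T$ whenever $S\subseteq T$.*

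*Proof.* For $R\ge1$, draw $L=U\operatorname{diag}(a)$ with independent coordinates. Take the entries of $U$ below the diagonal uniform in $[0,1]$, and take $\log a_i$ uniform in $[-(2i+1)R,-2iR]$. Then $a_i/a_j\le e^{-R}$ for $i>j$.

Let $\phi$ be a matrix entry of some $P_S$, extended by zero at irregular points. It is bounded and tame. By (T2), its variation on every coordinate line in $(U,a)$ is at most a constant $C$ independent of $R$. Therefore

$$\mathbb E\Big|\frac{\partial\phi}{\partial [U]_{ij}}\Big|\le C,\qquad\mathbb E\Big|a_i\frac{\partial\phi}{\partial a_i}\Big|\le\frac CR.$$

The second quantity is $\mathbb E|\partial_{E_{ii}}\phi|$. For $i>j$, formula (6) gives $\mathbb E|\partial_{E_{ij}}\phi|\le nCe^{-R}$.

There are finitely many functions $\phi$. Letting $R\to\infty$, we find regular points along which all the derivatives $\partial_{E_{ij}}P_S$ tend to zero. Pass to a subsequence on which every $P_S$ converges. The dimension bounds and the inclusions pass to the limit.

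For fixed $Z,Z'\in\mathfrak g$, the vector fields $L\mapsto L\,(P_SZ)$ and $L\mapsto L\,(P_SZ')$ annihilate every $u_j$ with $j\notin S$. So does their bracket, which means that

$$[P_SZ,P_SZ']+(\partial_{P_SZ}P_S)Z'-(\partial_{P_SZ'}P_S)Z\in K_S.$$

The last two terms vanish in the limit. Hence $\mathfrak h_S$ is closed under brackets. $\square$

**Lemma C.4.** *Let $Z_\ell\in\mathfrak g$ be finitely many unit vectors with weights $w_\ell\ge0$ such that $F=\sum_\ell w_\ell Z_\ell\otimes Z_\ell\succeq I$. Suppose that, for every index set $J$, the Lie algebra generated by $\{Z_\ell\}_{\ell\in J}$ has dimension at most $\sum_{\ell\in J}s_\ell$. Then*

$$\sum_\ell w_\ell s_\ell\ge\frac{c_0n^3}{\log^2n}$$

*for an absolute constant $c_0>0$.*

*Proof.* We have $s_\ell\ge1$ and $\sum_\ell w_\ell\ge N$, so it suffices to treat large $n$. Put

$$d=\lceil\log_2n\rceil,\qquad b=\lfloor n/(3d)\rfloor,\qquad p=64/b.$$

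For large $n$, we have $b\ge4$ and $d\le\sqrt b/2$. Choose disjoint intervals $I_0<I_1<\dots<I_d$ in $[n]$. The first and last have size $\lfloor n/3\rfloor$, and the others have size $b$.

The dual vectors $\tilde Z_\ell=F^{-1}Z_\ell$ satisfy $\sum_\ell w_\ell[\tilde Z_\ell]_{ik}Z_\ell=E_{ik}$ for $i\ge k$. They also satisfy $\sum_\ell w_\ell\tilde Z_\ell\otimes\tilde Z_\ell=F^{-1}\preceq I$. Thus, for any vectors $v_{ik}$ in a Euclidean space,

$$\sum_\ell w_\ell\Big\|\sum_{i\ge k}[\tilde Z_\ell]_{ik}v_{ik}\Big\|^2\le\sum_{i\ge k}\|v_{ik}\|^2. \tag{10}$$

*Step 1: sampling.* For each $\ell$ and $1\le r\le d$, let $p\xi_\ell^r$ be an independent Poisson variable with mean $pw_\ell$. Then $\xi_\ell^r$ has mean $w_\ell$ and variance $w_\ell/p$, and it is nonzero with probability at most $pw_\ell$.

Let $\mathfrak h$ be the Lie algebra generated by the $Z_\ell$ for which some $\xi_\ell^r$ is nonzero. By hypothesis,

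$$\mathbb E\dim\mathfrak h\le dp\sum_\ell w_\ell s_\ell. \tag{11}$$

*Step 2: estimators of matrix units.* Fix $j\in I_0$. For $i\in I_1$, put $Y_i=\sum_\ell\xi_\ell^1[\tilde Z_\ell]_{ij}Z_\ell$. For $1\le r<d$ and $i\in I_{r+1}$, put

$$Y_i=\sum_\ell\xi_\ell^{r+1}[Z_\ell,V_{\ell i}],\qquad V_{\ell i}=\frac1b\sum_{k\in I_r}[\tilde Z_\ell]_{ik}Y_k.$$

Every $Y_i$ lies in $\mathfrak h$. Given the first $r$ rounds, the mean of $Y_i$ is $\frac1b\sum_{k\in I_r}[E_{ik},Y_k]$. By induction, $\mathbb EY_i=E_{ij}$.

To bound the second moments, define

$$\alpha_r^2=\frac1{|I_r|}\sum_{i\in I_r}\mathbb E\|Y_i\|^2\quad(r\le d),\qquad y_r=\frac1b\sum_{i\in I_r}e_i^\top Y_i,\quad\beta_r^2=\mathbb E\|y_r\|^2\quad(r<d).$$

By (10), $\alpha_1^2\le1+1/p\le b$. The row vector $y_1$ has mean $e_j^\top$. Since $\|\sum_{i\in I_1}[\tilde Z_\ell]_{ij}e_i^\top Z_\ell\|^2\le\sum_{i\in I_1}[\tilde Z_\ell]_{ij}^2$, its variance is at most $1/(pb)$. Hence $\beta_1\le2$.

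*Step 3: a recursion for $\alpha_r$.* For $i\in I_{r+1}$, write $Y_i=e_iy_r-D_i+\Xi_i$, where

$$D_i=\frac1b\sum_{k\in I_r}Y_ke_ie_k^\top,\qquad\Xi_i=\sum_\ell(\xi_\ell^{r+1}-w_\ell)[Z_\ell,V_{\ell i}].$$

We have $\sum_i\|D_i\|^2\le b^{-2}\sum_k\|Y_k\|^2$ and $|I_{r+1}|\ge b$. So the average of $\mathbb E\|D_i\|^2$ over $i$ is at most $\alpha_r^2/b^2$.

By (10), $\sum_\ell w_\ell\,\mathbb E\|V_{\ell i}\|^2\le\alpha_r^2/b$. Independence and the bound $\|[Z_\ell,V]\|\le2\|V\|$ then give $\mathbb E\|\Xi_i\|^2\le4\alpha_r^2/(pb)=\alpha_r^2/16$. By the triangle inequality,

$$\alpha_{r+1}\le\beta_r+\Big(\frac1b+\frac14\Big)\alpha_r\le\beta_r+\frac{\alpha_r}2.$$

*Step 4: a recursion for $\beta_r$.* Suppose $r+1<d$, so that $|I_{r+1}|=b$. We bound the two halves of the bracket separately. Cauchy–Schwarz over the rows of $Z_\ell$ gives

$$\sum_\ell w_\ell\,\mathbb E\Big\|\sum_ie_i^\top Z_\ell V_{\ell i}\Big\|^2\le\sum_\ell w_\ell\sum_i\mathbb E\|V_{\ell i}\|^2\le\alpha_r^2.$$

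Using $\|Z_\ell\|=1$ and then (10) with $v_{ik}=e_i^\top Y_k/b$ gives

$$\sum_\ell w_\ell\,\mathbb E\Big\|\sum_ie_i^\top V_{\ell i}Z_\ell\Big\|^2\le\frac1{b^2}\sum_{i,k}\mathbb E\|e_i^\top Y_k\|^2\le\frac{\alpha_r^2}b.$$

Consequently $\mathbb E\|\frac1b\sum_ie_i^\top\Xi_i\|^2\le4\alpha_r^2/(pb^2)=\alpha_r^2/(16b)$. The term $\frac1b\sum_ie_i^\top D_i$ has second moment at most $\alpha_r^2/b^2$. Therefore

$$\beta_{r+1}\le\beta_r+\Big(\frac1b+\frac1{4\sqrt b}\Big)\alpha_r\le\beta_r+\frac{\alpha_r}{\sqrt b}.$$

*Step 5: counting dimensions.* The quantity $\beta_r+2\alpha_r/\sqrt b$ starts at no more than $4$. By the two recursions, it grows by a factor of at most $1+2/\sqrt b$ per round. Since $d\le\sqrt b/2$, we get $\beta_r\le4e<11$ for all $r<d$. Step 3 now gives

$$\alpha_d\le22+2^{1-d}\sqrt b\le23.$$

Carry out the construction for every $j\in I_0$ with the same samples, and write $Y_{ij}$ for the result. Let $P$ be the orthogonal projector onto $\mathfrak h$, and let $M=\lfloor n/3\rfloor^2$. With sums over $I_d\times I_0$,

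$$M=\mathbb E\sum\langle Y_{ij},PE_{ij}\rangle\le\Big(\mathbb E\sum\|Y_{ij}\|^2\Big)^{1/2}\Big(\mathbb E\sum\|PE_{ij}\|^2\Big)^{1/2}\le23\sqrt{M\,\mathbb E\dim\mathfrak h}.$$

Thus $\mathbb E\dim\mathfrak h\ge M/529$. Since $dp=O(\log^2n/n)$, inequality (11) completes the proof. $\square$

### C.4 Proof of Theorem 4.3

*Step 1: the target.* At a regular point, define

$$\mathcal W(L)=\min\Big\{\sum_S|S|\operatorname{tr}Q_S:\ Q_S\succeq0,\ \ Q_S=P_S(L)Q_SP_S(L),\ \ \sum_SQ_S\succeq I\Big\},$$

where the $Q_S$ are operators on $\mathfrak g$. Taking $Q_{[q]}=I$ shows that $\mathcal W\le qN$. Since $Q_\emptyset=0$, minimizers exist and are uniformly bounded.

Follow the sequence of Lemma C.3, and pass to a subsequence along which the minimizers converge. Diagonalize each limiting $Q_S$. This yields unit vectors $Z_\ell\in\mathfrak h_{T_\ell}$, for sets $T_\ell\subseteq[q]$, and weights $w_\ell$ such that

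$$\sum_\ell w_\ell Z_\ell\otimes Z_\ell\succeq I,\qquad\sum_\ell w_\ell|T_\ell|=\lim\mathcal W.$$

Any subfamily $J$ lies in the Lie algebra $\mathfrak h_T$ with $T=\bigcup_{\ell\in J}T_\ell$, whose dimension is at most $\sum_{\ell\in J}|T_\ell|$. So Lemma C.4 applies with $s_\ell=|T_\ell|$. Some regular point $L_*$ therefore satisfies

$$\mathcal W(L_*)\ge\frac{c_0n^3}{2\log^2n}. \tag{12}$$

Set $X_*=L_*L_*^\top$. This choice depends only on $u$.

*Step 2: a successful run gives a frame.* Consider a run that halves the error near $X_*$. Let $\bar w_\ell$ be the expected number of times it uses direction $\ell$. Let $X_0$ approach $X_*$ along a tangent vector $V$. By Fatou's lemma, the linearized iterates (5) with $V_0=V$ satisfy $\mathbb E\|V_K\|_{X_*}\le\frac12\|V\|_{X_*}$.

Put $\delta_k=V-V_k$. Step $k$ changes only the component of $\delta_k$ along $\hat B=\hat B_{\ell_k}$. It replaces this component by

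$$(1-\mu_k)\langle\hat B,\delta_k\rangle_{X_*}+\mu_k\langle\hat B,V\rangle_{X_*}.$$

By (4) and convexity of the square, $\|\delta_{k+1}\|_{X_*}^2\le\|\delta_k\|_{X_*}^2+\langle\hat B,V\rangle_{X_*}^2$. Summing and taking expectations gives

$$\frac14\|V\|_{X_*}^2\le\mathbb E\|\delta_K\|_{X_*}^2\le\sum_\ell\bar w_\ell\langle\hat B_\ell,V\rangle_{X_*}^2\qquad\text{for all }V. \tag{13}$$

*Step 3: comparison.* Let $\hat Z_\ell\in\mathfrak g$ represent $\hat B_\ell$. By (2), $\|\hat Z_\ell\|\le1$. Differentiating $u$ along the retraction curve shows that $\hat Z_\ell\in K_{S_\ell}(L_*)$.

Given $Y\in\mathfrak g$, let $V$ be the tangent vector dual in the metric to the functional $Z\mapsto\langle Y,Z\rangle$. By (2), $\|V\|_{X_*}\ge\|Y\|/2$. Hence (13) implies $16\sum_\ell\bar w_\ell\hat Z_\ell\otimes\hat Z_\ell\succeq I$.

The operators $Q_S=16\sum_{\ell:S_\ell=S}\bar w_\ell\hat Z_\ell\otimes\hat Z_\ell$ are therefore feasible for $\mathcal W(L_*)$. By (12),

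$$\mathbb E\sum_{k<K}|S_{\ell_k}|=\sum_\ell\bar w_\ell|S_\ell|\ge\frac{\mathcal W(L_*)}{16}\ge\frac{c_0n^3}{32\log^2n}.\qquad\square$$
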